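\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\depth}{depth}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\Build}{\textsc{Build}}
\newcommand{\Update}{\textsc{Update}}

\title{A Short Proof for Fully-Dynamic Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bressan, Damay and Sozio on maintaining a decision tree with nearly optimal Gini gains under insertions and deletions of examples. For at most $n$ examples with $d$ real features and error $O(\eps)$, the theorem gives space $O(nd)$ and amortized update time $O(d\log^3 n/\eps^2)$. In our algorithm every vertex is rebuilt after a number of updates that is a power of two. Rebuilds with the same power are paid for by disjoint sets of updates, and this observation replaces the original charging arguments. With presorted features, the same proof gives the better bound $O(d\log^2 n/\eps+d\log n/\eps^2)$.
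\end{abstract}

\section{Introduction}\label{sec:intro}
A decision tree classifies a point by comparing its features with thresholds until it arrives at a labeled leaf. Such trees are usually grown greedily, as in CART~\cite{CART}: one picks the feature and threshold with the largest Gini gain, divides the examples accordingly, and recurses.

In the \emph{fully dynamic} setting, examples are inserted and deleted in any order. A single update can change the best split at the root, so one asks only that each split be within an additive error of the best. Bressan, Damay and Sozio~\cite{BDS} call such trees \emph{feasible}. Their main theorem says that feasibility can be maintained in amortized time $O(d\log^3 n/\eps^2)$.

Their starting point is that a split chosen on $s$ examples stays good for about $\eps s$ updates. If each subtree is rebuilt exactly when this allowance runs out, an update may have to pay for a rebuild at every vertex on its path. To avoid this, their algorithm rounds the size of the expired vertex to a power of two and rebuilds the highest ancestor within that size. The analysis relates the counters of these two vertices, proves two properties of a family of charging sets, and takes the minimum of two separate cost bounds.

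We round the allowance itself to a power of two, which we call the \emph{quota} of the vertex, and rebuild the vertex that expires. A vertex can expire before an ancestor only if its quota is strictly smaller, so an update pays at most once for each power of two. Our contributions are:
\begin{itemize}
\item A self-contained proof of the main theorem of~\cite{BDS} for its whole range of parameters. It rests on one counting lemma (Lemma~\ref{lem:count}) and one estimate on the Gini gain (Lemma~\ref{lem:smooth}), each proved in a paragraph.
\item A repair of the height bound $O(\log n/\eps)$. In~\cite{BDS} it is derived from a lemma that assumes large gains, which the algorithm there does not enforce. We stop splitting when all gains are small, and show that the original guarantee still holds.
\item An improvement of the amortized time to $O(d\log^2 n/\eps+d\log n/\eps^2)$.
\end{itemize}

\noindent\textbf{Related Work.}
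The closest work is~\cite{BDS}. From it we take the problem, the use of smoothness and update counters, the idea of grouping vertices by powers of two, and the fact that a large gain forces a balanced split. Bressan and Sozio~\cite{BS} later obtained worst-case update time $O(d\log^4 n/\eps^3)$ by a more involved algorithm. Stopping at small gains is a standard rule, and they adopt it together with a modified notion of feasibility. Hoeffding trees~\cite{DH} treat insertions of i.i.d.\ examples. Partial rebuilding of search trees is classical~\cite{Overmars,GR}.

Bounds on the effect of one example on the Gini gain appear in~\cite{RPDJ,DRCB,MIST}. We derive ours from the well-known expression of the Gini index as a squared error, which Ta and Vu~\cite{TV} use for a similar Lipschitz bound. The improved running time uses presorted feature lists~\cite{SPRINT} and the telescoping of impurity familiar from Kearns and Mansour~\cite{KM}.

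\section{Preliminaries}\label{sec:prelim}
We follow the definitions of~\cite{BDS}. Proofs not given on the spot are in the Appendix. An example is a pair $(x,y)\in\R^d\times\{0,1\}$. A \emph{split} $\sigma=(j,t)\in[d]\times\R$ divides a multiset $S$ of examples into the part $S_-$ with $x_j\le t$ and the part $S_+$ with $x_j>t$. A feature value, counter or pointer takes one unit of space, and elementary operations on these take constant time. Inside $O(\cdot)$, logarithms and heights are read as at least $1$.

\begin{definition}
Let $p$ be the fraction of examples of $S$ with label $1$. The Gini index of $S$ and the Gini gain of $\sigma$ on $S$ are
\[
g(S)=2p(1-p),\qquad G(S,\sigma)=g(S)-\frac{|S_-|}{|S|}\,g(S_-)-\frac{|S_+|}{|S|}\,g(S_+).
\]
Both are $0$ if $S$ is empty. We write $G(S)=\max_\sigma G(S,\sigma)$.
\end{definition}
Since $p(1-p)$ is concave, $0\le G(S,\sigma)\le g(S)\le\frac12$. A split with an empty side has gain $0$. We need only one further fact about these functions.

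\begin{lemma}\label{lem:smooth}
Let $f$ be $g$, or $G(\cdot,\sigma)$ for a fixed split $\sigma$. If $S'$ arises from a nonempty multiset $S$ by $c$ insertions and deletions, then $|f(S)-f(S')|\le 2.5\,c/|S|$.
\end{lemma}

\noindent\textbf{Decision trees.}
A decision tree $T$ is a rooted binary tree with a split $\sigma_v$ at each internal vertex and a label at each leaf. The splits route a point $x$ from the root to a leaf, whose label is $T(x)$. We write $T_v$ for the subtree at $v$, and $S_v$ for the examples of $S$ whose route contains $v$. The root has depth $0$. In a tie, and in particular for the empty multiset, both labels are majority labels.

\medskip
\noindent\textbf{Algorithms.}
A fully dynamic algorithm holds an initially empty multiset, the \emph{active set}. An \emph{update} inserts an example into it or deletes one from it. A \emph{query} asks for the label of a point. The algorithm is \emph{coherent} with a tree $T$ if it would answer every query $x$ with $T(x)$. Query time is measured in the worst case.

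\section{A Fully Dynamic Algorithm with Quotas}\label{sec:dyn}
We first recall the guarantee to be maintained~\cite[Definition~3.1]{BDS}.

\begin{definition}\label{def:feasible}
A decision tree is $(\alpha,\beta)$-feasible for $S$, with pruning thresholds $k,h$, if each vertex $v$ satisfies the following.
\begin{enumerate}
\item If $|S_v|\le k$, $g(S_v)=0$ or $\depth(v)=h$, then $v$ is a leaf. If none of these holds and $g(S_v)\ge\alpha$, then $v$ is internal.
\item If $v$ is internal, then $G(S_v,\sigma_v)\ge G(S_v)-\beta$.
\item If $v$ is a leaf, then it carries a majority label of $S_v$.
\end{enumerate}
An algorithm is $(\alpha,\beta)$-feasible if it is always coherent with some tree that is $(\alpha,\beta)$-feasible for the active set.
\end{definition}

Let $n$ be the largest size of the active set, and $h^*$ the largest height of the tree stored by the algorithm. The following is~\cite[Theorem~3.2]{BDS}.

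\begin{theorem}\label{thm:main}
Fix positive integers $k,h$, reals $\alpha,\beta\in(0,1]$, and $0<\eps<\min\big(\frac1{k+1},\frac\alpha5,\frac\beta{12.5}\big)$. Some deterministic fully dynamic algorithm is $(\alpha,\beta)$-feasible with pruning thresholds $k,h$, has $h^*\le h$, answers queries in time $O(h^*)$, uses space $O(nd)$, and has amortized update time
\[
O\Big(\frac{d\,h^*\log^2 n}{\eps}\Big)=O\Big(\frac{d\log^3 n}{\eps^2}\Big).
\]
\end{theorem}

The feasible tree will be an extension of the stored tree, so the bounds also hold if $h^*$ denotes the height of the feasible tree. Appendix~\ref{apx:variants} shows that the two trees cannot always coincide. A faster implementation of the same algorithm gives a stronger bound.

\begin{theorem}\label{thm:faster}
The amortized time in Theorem~\ref{thm:main} can be lowered to
\[
O\Big(\frac{d\log n}{\eps}\big(\log n+\min(h^*,1/\beta)\big)\Big)=O\Big(\frac{d\log^2 n}{\eps}+\frac{d\log n}{\eps^2}\Big).
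\]
\end{theorem}

The algorithm stores a decision tree $T$, initially $\Build(\emptyset,0)$, and answers a query $x$ with $T(x)$. Each leaf $v$ keeps $S_v$ in a balanced search tree, ordered lexicographically. It also keeps the two label counts of $S_v$, which determine its majority label. Each vertex $v$ has a fixed quota $q(v)\in\{1,2,4,\dots\}$ and a counter $c(v)$ of the updates that have reached it since its creation. We call line~\ref{line:rebuild} of \Update\ a \emph{rebuild at $v$}. It discards all of $T_v$, including $v$.

\begin{algorithm}[h]
\caption{\Update: insert or delete $(x,y)$}
\begin{algorithmic}[1]
\State route $x$ to its leaf, adding $1$ to $c(v)$ at every vertex $v$ of the path
\State insert or delete $(x,y)$ at that leaf
\If{some vertex $v$ of the path has $c(v)=q(v)$}
\State take the topmost such $v$ and replace $T_v$ by $\Build(S_v,\depth(v))$ \label{line:rebuild}
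\EndIf
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{$\Build(S,\eta)$}
\begin{algorithmic}[1]
\State create a vertex $v$ with $c(v)=0$ and $q(v)=2^{\lfloor\log_2(1+\eps|S|)\rfloor}$
\If{$|S|\le k$ or $\eta=h$ or $G(S)\le\beta/2$}
\State make $v$ a leaf storing $S$
\Else
\State let $\sigma_v$ be a split of maximum gain on $S$, with sides $S_-,S_+$
\State give $v$ the subtrees $\Build(S_-,\eta+1)$ and $\Build(S_+,\eta+1)$
\EndIf
\State \textbf{return} the tree rooted at $v$
\end{algorithmic}
\end{algorithm}

Let $R_v$ be the multiset on which $v$ was created. The ancestors of $v$ and their splits do not change while $v$ exists, so $S_v$ arises from $R_v$ by $c(v)$ updates. Every vertex that meets its quota is discarded at once, because it lies in the subtree of the topmost such vertex. Hence, between updates,
\begin{equation}\label{eq:inv}
c(v)\le q(v)-1\le\eps|R_v|\qquad\text{for every vertex } v.
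\end{equation}
The next two lemmas follow from \eqref{eq:inv} and Lemma~\ref{lem:smooth}; see Appendix~\ref{apx:dyn}.

\begin{lemma}\label{lem:feasible}
The algorithm is $(\alpha,\beta)$-feasible. Moreover, between updates, every internal vertex $v$ of $T$ has $G(S_v,\sigma_v)>\beta/4$.
\end{lemma}

\begin{lemma}\label{lem:height}
Between updates, $T$ has height $O(\log n/\beta)$ and $O(n)$ vertices.
\end{lemma}

The next lemma is the whole amortization argument.

\begin{lemma}\label{lem:count}
The first $m$ updates cause at most $m/2^i$ rebuilds at vertices of quota $2^i$.
\end{lemma}
\begin{proof}
Assign to a rebuild at $v$ the $q(v)$ updates counted by $c(v)$. Suppose one update is assigned to a rebuild at $v$ and to a later rebuild at $u$. Both vertices were on the path of that update, and $u$ survived the rebuild at $v$. So $u$ is a proper ancestor of $v$, and it counted every update that $v$ counted. At the rebuild at $v$ we therefore had
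\[
q(v)=c(v)\le c(u)<q(u).
\]
Thus rebuilds with quota $2^i$ are assigned disjoint sets of $2^i$ updates each.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Feasibility is Lemma~\ref{lem:feasible}. By construction $h^*\le h$, and a query takes time $O(h^*)$. The space is $O(nd)$, since $T$ has $O(n)$ vertices, each example is stored at one leaf, and \Build\ can partition a single array of examples in place. Apart from its rebuild, an update takes time $O(h^*+d\log n)$.

At each vertex, \Build\ finds a best split by sorting the examples by each feature and sweeping the thresholds with running label counts. The multisets at one depth are disjoint, and those of internal vertices are nonempty. So $\Build(S,\eta)$ spends $O(d(|S|+1)\log n)$ time per level, including the search trees at the leaves. Collecting $S$ from the old subtree costs $O(d|S|)$, plus $O(1)$ per discarded vertex, which we charge to the creation of that vertex.

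At a rebuild at $v$ we have $|S_v|\le|R_v|+q(v)\le 3q(v)/\eps$, because $2q(v)>\eps|R_v|$. A rebuild with quota $2^i$ thus costs $O(2^i d\,h^*\log n/\eps)$. By Lemma~\ref{lem:count}, all such rebuilds in the first $m$ updates cost $O(m\,d\,h^*\log n/\eps)$ together. Quotas are at most $n+1$, so there are $O(\log n)$ values of $i$, and the amortized time is $O(d\,h^*\log^2 n/\eps)$. Finally, $h^*=O(\log n/\eps)$ by Lemma~\ref{lem:height} and $\eps<\beta$.
\end{proof}

\section{Conclusions and Future Work}
With quotas that are powers of two, the amortized analysis of fully dynamic decision trees reduces to the disjointness in Lemma~\ref{lem:count}. That lemma does not depend on how splits are chosen, so any faster version of \Build\ can be used with it. We have not revisited the lower bounds of~\cite{BDS} or its bound $O(d\log^2 n/\eps)$ for categorical features. Theorem~\ref{thm:faster} attains the latter bound for real features when $\min(h^*,1/\beta)=O(\log n)$. We do not know whether this is possible for all parameters.

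\appendix
\section{Appendix}

\subsection{Supplementary material for Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The mean minimizes the squared error, so
\[
F(S):=|S|\,g(S)=2\min_{p\in[0,1]}\sum_{(x,y)\in S}(y-p)^2 .
\]
For every $p$, an insertion adds a term in $[0,1]$ to the sum. It therefore raises $F$ by an amount in $[0,2]$. In the identity
\begin{equation}\label{eq:F}
|S|\,G(S,\sigma)=F(S)-\big(F(S_-)+F(S_+)\big),
\end{equation}
it raises both $F(S)$ and the bracket by amounts in $[0,2]$, since the new example joins only one side. So for either choice of $f$, an insertion changes $|S|f(S)$ by at most $2$. The same holds for a deletion, which is an insertion reversed. Hence
\[
|S|\cdot|f(S)-f(S')|\le\big||S|f(S)-|S'|f(S')\big|+\big||S'|-|S|\big|\,f(S')\le 2c+c/2.\qedhere
\]
\end{proof}

\subsection{Supplementary material for Section~\ref{sec:dyn}}\label{apx:dyn}

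\begin{proof}[Proof of Lemma~\ref{lem:feasible}]
Let $v$ be a vertex of $T$, and recall \eqref{eq:inv} and $\eps<\frac1{k+1}$. If $|R_v|\le k$, then $c(v)=0$ and $S_v=R_v$. Otherwise $|S_v|\ge(1-\eps)(k+1)>k$, and Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:drift}
|G(S_v,\sigma)-G(R_v,\sigma)|\le2.5\,\eps<\beta/4\qquad\text{for every split }\sigma.
\end{equation}

Suppose $v$ is internal. Then $\depth(v)<h$, $|R_v|>k$, and $G(R_v,\sigma_v)=G(R_v)>\beta/2$. So $|S_v|>k$, and \eqref{eq:drift} yields
\[
g(S_v)\ge G(S_v,\sigma_v)>\beta/4\qquad\text{and}\qquad G(S_v,\sigma_v)>G(S_v)-\beta/2 .
\]
Thus $v$ satisfies Definition~\ref{def:feasible}, and the second claim of the lemma holds.

Suppose $v$ is a leaf. It carries a majority label, so it can violate Definition~\ref{def:feasible} only if $|S_v|>k$, $\depth(v)<h$ and $g(S_v)\ge\alpha$. In that case $|R_v|>k$, so \Build\ stopped because $G(R_v)\le\beta/2$. By \eqref{eq:drift} we get $G(S_v)<\beta$, and therefore \emph{every} split satisfies condition~2 on $S_v$.

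For the analysis only, extend each violating leaf $v$ to a path down to depth $h$, repeating a split that sends all of $S_v$ to the left. Give all new leaves the label of $v$. The internal vertices of the path hold $S_v$ and satisfy conditions 1 and~2. Each new leaf is either empty or holds $S_v$ at depth $h$, so it satisfies conditions 1 and~3. The extended tree is feasible and labels every point as $T$ does, so the algorithm is coherent with it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:height}]
Let $w$ be a child of $v$. Deleting $S_w$ from $S_v$ empties one side of $\sigma_v$, which lowers its gain from more than $\beta/4$ to $0$. By Lemma~\ref{lem:smooth}, $|S_w|>\frac{\beta}{10}|S_v|$. The same holds for the sibling of $w$, so
\[
1\le|S_w|\le(1-\beta/10)\,|S_v|.
\]
Hence the height is $O(\log n/\beta)$. Unless $T$ is a single vertex, its leaves are nonempty, so there are at most $n$ of them.
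\end{proof}

This completes the proof of Theorem~\ref{thm:main}, which uses nothing below.

\begin{proof}[Proof of Theorem~\ref{thm:faster}]
Let $\mu=\min(h^*,1/\beta)$, and let $I$ be the set of internal vertices created by $\Build(S,\eta)$. The sum of \eqref{eq:F} over $I$ telescopes, and $F\ge0$ at the leaves, so
\[
\frac\beta2\sum_{w\in I}|S_w|\le\sum_{w\in I}|S_w|\,G(S_w,\sigma_w)\le F(S)\le\frac{|S|}2 .
\]
Also $\sum_{w\in I}|S_w|\le h^*|S|$, and thus $\sum_{w\in I}|S_w|\le\mu|S|$.

Now sort $S$ only once per feature, obtaining $d$ arrays of pointers. At each internal vertex, partition its segment of every array stably, using a shared buffer. The children then receive sorted segments, and the space stays $O(nd)$. Sweeping and partitioning at $w$ take time $O(d(|S_w|+1))$. Adding the initial sorts and the search trees at the leaves, \Build\ takes time $O(d(|S|+1)(\log n+\mu))$.

In the proof of Theorem~\ref{thm:main}, the factor $h^*\log n$ in the cost of a rebuild thus becomes $\log n+\mu$. The remaining $O(h^*+d\log n)$ per update is absorbed, since $h^*=O(\mu\log n)$ by Lemma~\ref{lem:height}.
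\end{proof}

\subsection{The stored tree and the feasible tree}\label{apx:variants}
The paths added in Lemma~\ref{lem:feasible} cannot be avoided in general. Let $\alpha\le\frac12$, and take $k$ copies each of $(x,0)$ and $(x,1)$. No split separates these examples, so condition~1 forces every feasible tree to have height $h$, however large $h$ is. Such a tree need not have height $O(\log n/\eps)$ or fit in space $O(nd)$. Any algorithm satisfying Theorem~\ref{thm:main} must therefore leave part of it implicit. There are two natural variants in which the stored tree is itself feasible.

\medskip
\noindent\textbf{The later definition.}
In~\cite[Definition~3]{BS}, condition~1 uses the best gain $G(S_v)$ in place of $g(S_v)$. Run our algorithm with $\beta'=\min(\alpha,\beta)$ in place of $\beta$, reducing $\eps$ by a constant factor so that $\eps<\beta'/12.5$. By the proof of Lemma~\ref{lem:feasible}, internal vertices have $G(S_v)>0$, and leaves with $|S_v|>k$ and depth less than $h$ have $G(S_v)<\alpha$. So $T$ itself is feasible in this sense, within all the bounds of Theorem~\ref{thm:main}.

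\medskip
\noindent\textbf{The original stopping rule.}
Replace the test $G(S)\le\beta/2$ in \Build\ by $g(S)\le\alpha/2$, as in~\cite{BDS}. By Lemma~\ref{lem:smooth} and \eqref{eq:inv}, $|g(S_v)-g(R_v)|\le2.5\,\eps<\alpha/2$. So internal vertices keep $g(S_v)>0$, and leaves stopped by this test keep $g(S_v)<\alpha$. Sizes and condition~2 are handled as in Lemma~\ref{lem:feasible}, so $T$ itself satisfies Definition~\ref{def:feasible}. The proofs of the query time $O(h^*)$ and the amortized time $O(d\,h^*\log^2 n/\eps)$ are unchanged. Lemma~\ref{lem:height} and its consequences no longer hold, as the example above shows.

\end{document}
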